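# Local Convergence of the Symmetric Rank-One Iteration in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove local q-linear convergence of the SR1 iteration, with full steps and the usual skipping test, without assuming linear independence of the steps. The Jacobian is assumed to be Lipschitz continuous and the initial Jacobian error to be self-adjoint. If the Jacobian at the root is self-adjoint and positive definite, that error need only be small in the operator norm. The radius of convergence is then independent of the dimension, and the result holds in Hilbert space. If the error is also compact, then either only finitely many updates are made or the convergence is q-superlinear. For a general nonsingular Jacobian we ask that the error be small in a Schatten quasi-norm. In $R^N$ this gives a radius that is a negative power of $N$, and an example shows that such a power is unavoidable. The general result extends to structured and pointwise updates.

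**Key words.** SR1 update, bounded deterioration, superlinear convergence, Hilbert space, pointwise quasi-Newton method

**AMS subject classifications.** 49M15, 65H10, 65J15, 65K10, 90C53

## 1. Introduction.

The symmetric rank-one (SR1) update [1] falls outside the classical local theory of quasi-Newton methods [2], because one update can magnify the error in the approximate Jacobian by a large factor. Kelley and Sachs [9] proved local convergence under the assumption that the steps used for updating are uniformly linearly independent. In this paper we remove that assumption, study how the radius of convergence depends on the dimension, and give conditions for q-superlinear convergence.

We consider the equation

$$F(x)=0 \tag{1.1}$$

in a real Hilbert space $X$, which may be $R^N$.

**Assumption 1.1.** *$F(x^*)=0$. The Fréchet derivative $F'$ exists and has Lipschitz constant $\gamma$ on an open ball $\mathcal B$ centered at $x^*$. The operator $J=F'(x^*)$ has a bounded inverse.*

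We write $\beta=\|J^{-1}\|$, $\kappa=\|J\|\|J^{-1}\|$, and $(a\otimes b)v=(b,v)a$. Given $x_k$ and a bounded operator $B_k$, the iteration computes

$$B_ks_k=-F(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1.2}$$

With $y_k=F(x_{k+1})-F(x_k)$ and $r_k=y_k-B_ks_k=F(x_{k+1})$, the update is

$$B_{k+1}=B_k+\frac{r_k\otimes r_k}{(r_k,s_k)}. \tag{1.3}$$

It is permitted only if

$$|(r_k,s_k)|\ge\sigma\|r_k\|\|s_k\|>0, \tag{1.4}$$

where $\sigma\in(0,1)$ is fixed. Following [9], we call $s_k$ a **major step** if the update is made. Otherwise $s_k$ is a **minor step** and $B_{k+1}=B_k$. Our convergence theorems allow permitted updates to be omitted in any pattern. The iteration stops if $F(x_k)=0$, which under the hypotheses of those theorems means that $x_k=x^*$. We set

$$e_k=x_k-x^*,\qquad E_k=B_k-J,\qquad q_k=\|e_{k+1}\|/\|e_k\|.$$

Uniform linear independence was used by Conn, Gould, and Toint [4] to prove $B_k\to J$ when the iterates converge. Theorem 2.4 of [9] derives q-linear convergence from it when $E_0$ is symmetric and $e_0$ and $E_0$ are small. The bound required there on $\|E_0\|$ is proportional to $(1+2/\sigma)^{-\bar k}$ with $\bar k\ge N$. Khalfan, Byrd, and Schnabel [11], [3] do without linear independence and obtain $(N+1)$-step superlinear convergence. They assume, among other things, that the iterates converge, that the $B_k$ are bounded, and that no update is skipped.

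More recent work gives explicit rates for modified iterations. Ye, Lin, Chang, and Zhang [18] start with a matrix above the Hessian and enlarge $B_k$ before every update to keep it there. For strongly convex problems they obtain a rate of the form $(2N\ln(4\kappa)/k)^{k/2}$. Wang, Fadili, and Ochs [16] combine such corrections with regularization and obtain global rates, again with constants that depend on $N$. Those methods do not need an accurate $B_0$. We do need one, but we treat the unmodified iteration and allow $E_0$ to be indefinite.

Our main result, in § 2, is for self-adjoint positive definite $J$ and self-adjoint $E_0$. We show that if $x_0\in\mathcal B$ and

$$\beta\left(\|E_0\|+\kappa^{1/2}\gamma\|e_0\|\right)\le\frac{\sigma}{10\kappa},$$

then the iteration converges q-linearly, whatever the dimension. If in addition $E_0$ is compact and there are infinitely many major steps, however far apart, then $q_k\to0$ along the whole sequence. If $E_0$ is a Hilbert–Schmidt operator, $m$ major steps reduce the error by a factor $(C/m)^{m/2}$. These are SR1 counterparts of the Hilbert space theorems for least-change updates [13], [7] and of the rates of Jin and Mokhtari [8] for BFGS and DFP.

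In § 3 we let $J$ be any invertible operator, include structured updates, and measure the self-adjoint error $E_0$ in a Schatten quasi-norm. In $R^N$ this yields Theorems 2.4 and 3.4 of [9] without the independence assumption. The admissible size of $\|E_0\|$ is of order $N^{-1/p}$, where $1/p=\log_2(1/\sigma)+o(1)$ as $\sigma\to0$. In § 4 we deduce local convergence of the pointwise method for optimal control [10], for which [9] gives one-step estimates. The examples in § 5 show that the factor $\sigma$ in the definite case, the need for infinitely many updates, and the exponent $\log_2(1/\sigma)$ in the indefinite case are all genuine.

## 2. Basic Lemmas and Convergence for Definite Jacobians.

We begin with two standard estimates; see [6]. They hold for maps between Banach spaces, and with $\mathcal B$ replaced by any open convex set containing $x^*$.

**Lemma 2.1.** *Let Assumption 1.1 hold and let $x,x'\in\mathcal B$ have errors $e,e'$. Then*

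$$\|F(x')-F(x)-J(x'-x)\|\le\frac\gamma2(\|e\|+\|e'\|)\|x'-x\|. \tag{2.1}$$

*If $\beta\|M-J\|<1$, then $M$ is invertible and*

$$\|e-M^{-1}F(x)\|\le\frac{\beta(\|M-J\|+\gamma\|e\|/2)}{1-\beta\|M-J\|}\,\|e\|. \tag{2.2}$$

### 2.1. Stability.

In this subsection $J=I$ and $B_k$ is self-adjoint and invertible. A change of variables in § 2.2 will reduce the positive definite case to this one. Let $P_v$ denote the orthogonal projection onto $v^\perp$, and put

$$u_k=\frac{s_k}{\|s_k\|},\quad P_k=P_{u_k},\quad K_k=I-B_k^{-1},\quad \eta_k=\frac{y_k-s_k}{\|s_k\|},\quad \xi_k=B_k^{-1}\eta_k.$$

Then $K_k$ is self-adjoint, $E_k=B_kK_k=K_kB_k$, and

$$r_k/\|s_k\|=\eta_k-E_ku_k. \tag{2.3}$$

The norm of $K_k$ may grow by a factor of about $1/\sigma$ in one step. The restriction of $K_k$ to $s_k^\perp$, however, has bounded deterioration.

**Lemma 2.2.** *Let $r_k\ne0$ and let $Q$ be the orthogonal projection onto $(B_k^{-1}r_k)^\perp$. Then*

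$$QK_ku_k=Q\xi_k \tag{2.4}$$

*and*

$$\|K_kQ\|^2\le\|K_kP_k\|^2+\|\xi_k\|^2. \tag{2.5}$$

*If $B_{k+1}$ is invertible, then for major and minor steps alike*

$$P_{k+1}=Q\quad\text{and}\quad K_{k+1}P_{k+1}=K_kP_{k+1}. \tag{2.6}$$

*Proof.* By (2.3), $B_k^{-1}r_k/\|s_k\|=\xi_k-K_ku_k$. Applying $Q$ gives (2.4). Hence, for $v$ in the range of $Q$,

$$\|K_kv\|^2=\|P_kK_kv\|^2+(K_ku_k,v)^2=\|P_kK_kv\|^2+(\xi_k,v)^2.$$

This implies (2.5), because $\|P_kK_k\|=\|K_kP_k\|$.

An invertible self-adjoint operator $B$ maps $r_k^\perp$ onto $(B^{-1}r_k)^\perp$. The operators $B_k$ and $B_{k+1}$ agree on $r_k^\perp$. Therefore the range of $Q$ equals $(B_{k+1}^{-1}r_k)^\perp=s_{k+1}^\perp$, and the two inverses agree on this subspace. This is (2.6). □

After a major step, the secant equation lets us recover the full error from its restriction. The factor $1/\sigma$ appears here, but it does not enter the recursion (2.5) and so is never compounded.

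**Lemma 2.3.** *Let $s_k$ be a major step, let $Q$ be as in Lemma 2.2, and suppose that $\mu=\|K_kQ\|<1$. Then*

$$\|E_{k+1}\|\le\frac1\sigma\left(\frac{\mu}{1-\mu}+\|\eta_k\|\right). \tag{2.7}$$

*Proof.* If $z\perp r_k$, then $B_kz$ is in the range of $Q$, so

$$\|E_kz\|=\|K_kB_kz\|\le\mu(\|z\|+\|E_kz\|).$$

Thus $\|E_{k+1}z\|=\|E_kz\|\le\mu\|z\|/(1-\mu)$. The secant equation $B_{k+1}s_k=y_k$ gives $E_{k+1}u_k=\eta_k$.

Write a unit vector as $v=z+tu_k$ with $t=(r_k,v)/(r_k,u_k)$, so that $z\perp r_k$. By (1.4), $|t|\le1/\sigma$ and $(z,u_k)^2\le(1-\sigma^2)\|z\|^2$. The second inequality gives

$$\sigma\|z\|\le\|P_kz\|=\|P_kv\|\le1.$$

Now (2.7) follows from $E_{k+1}v=E_{k+1}z+t\eta_k$. □

### 2.2. Linear Convergence.

**Theorem 2.4.** *Let Assumption 1.1 hold with $J$ self-adjoint and positive definite. Let $B_0$ be self-adjoint, let $x_0\in\mathcal B$, and suppose that*

$$\delta=\beta\left(\|E_0\|+\kappa^{1/2}\gamma\|e_0\|\right)\le\frac{\sigma}{10\kappa}. \tag{2.8}$$

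*Then the SR1 iteration is well defined, every $B_k$ is positive definite, and*

$$\|J^{-1/2}E_kJ^{-1/2}\|\le\frac{3\kappa^{1/2}\delta}{\sigma},\qquad \|e_{k+1}\|\le\rho\|e_k\|,\qquad\text{where }\rho=\frac{5\kappa\delta}{\sigma}\le\frac12. \tag{2.9}$$

*Proof.* Let

$$\hat x=J^{1/2}x,\qquad \hat F(\hat x)=J^{-1/2}F(x),\qquad \hat B_k=J^{-1/2}B_kJ^{-1/2}.$$

These variables satisfy (1.2) and (1.3), and the Jacobian at the root is $I$. Since $(\hat r_k,\hat s_k)=(r_k,s_k)$ and $\|\hat r_k\|\|\hat s_k\|\le\kappa^{1/2}\|r_k\|\|s_k\|$, every major step satisfies (1.4) in the new variables with $\hat\sigma=\sigma/\kappa^{1/2}$. The new Jacobian has Lipschitz constant $\hat\gamma=\beta^{3/2}\gamma$. The error ratios are related by $q_k\le\kappa^{1/2}\hat q_k$.

Put $\epsilon_k=\hat\gamma\|\hat e_k\|$. We now work in the new variables and drop all hats except the one on $\hat\sigma$. By (2.8),

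$$\|E_0\|+\epsilon_0\le\delta\le\hat\sigma/10.$$

We show by induction that $x_k$ lies in the transformed domain and that

$$\|E_k\|\le3\delta/\hat\sigma\le3/10,\qquad \epsilon_k\le2^{-k}\epsilon_0. \tag{2.10}$$

This is clear for $k=0$. Assume it for all indices up to $k$. By (2.2),

$$q_k\le\frac{10}7\left(\frac{3\delta}{\hat\sigma}+\frac\delta2\right)\le\frac{5\delta}{\hat\sigma}\le\frac1{2\kappa^{1/2}}. \tag{2.11}$$

The error is therefore at least halved in both the old and the new variables. So $x_{k+1}$ lies in the domain and $\epsilon_{k+1}\le\epsilon_k/2$. By (2.1), for $j\le k$,

$$\|\eta_j\|\le\epsilon_j,\qquad\|\xi_j\|\le\frac{10}7\epsilon_j,\qquad\text{and hence}\quad\sum_{j\le k}\|\xi_j\|^2\le\frac{400}{147}\epsilon_0^2\le\frac{25}9\epsilon_0^2. \tag{2.12}$$

If $s_k$ is minor, then $E_{k+1}=E_k$ and we are done. If it is major, we iterate (2.5) and (2.6) and use $\|K_0\|\le\frac{10}9\|E_0\|$ to obtain

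$$\mu^2=\|K_kQ\|^2\le\|K_0\|^2+\sum_{j\le k}\|\xi_j\|^2\le(5\delta/3)^2.$$

Thus $\mu\le1/6$ and $\mu/(1-\mu)\le2\delta$. Lemma 2.3 gives $\|E_{k+1}\|\le3\delta/\hat\sigma$, which completes the induction. In the original variables, (2.10) and (2.11) give (2.9) and the positive definiteness of $B_k$. □

### 2.3. Superlinear Convergence.

Let $\alpha_1(S)\ge\alpha_2(S)\ge\cdots$ be the singular values of a compact operator $S$, padded with zeros if necessary. We use a truncated version of the squared Hilbert–Schmidt norm. For fixed $\tau\ge0$ let

$$\Phi(S)=\sup\sum_{j=1}^n\left(\|Sv_j\|^2-\tau^2\right),$$

where the supremum is over all finite orthonormal families, including the empty one. In particular $\Phi\ge0$.

**Lemma 2.5.** *For every bounded operator $S$ we have $\Phi(S)=\Phi(S^*)$. For every unit vector $v$,*

$$\Phi(SP_v)+\max\{\|Sv\|^2-\tau^2,0\}\le\Phi(S)\le\Phi(SP_v)+\|Sv\|^2. \tag{2.13}$$

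*If $S$ is compact and $\tau=\alpha_m(S)$, then*

$$\Phi(S)+m\tau^2\le\sum_{j=1}^m\alpha_j(S)^2. \tag{2.14}$$

*Proof.* Given $v_1,\dots,v_n$, let $\{w_i\}$ be an orthonormal basis of the span of the $Sv_j$. It has at most $n$ elements, and

$$\sum_j\|Sv_j\|^2=\sum_{i,j}(v_j,S^*w_i)^2\le\sum_i\|S^*w_i\|^2.$$

Applied to both $S$ and $S^*$, this shows that $\Phi(S)=\Phi(S^*)$. It also shows that families in the range of $S^*$ suffice to compute $\Phi(S)$.

Consequently, families in $v^\perp$ suffice for $\Phi(SP_v)$. Any such family can be used for $S$, with or without $v$ adjoined, which proves the left inequality in (2.13). For the right inequality, sum

$$\|S^*w\|^2=\|P_vS^*w\|^2+(Sv,w)^2$$

over an orthonormal family and apply Bessel's inequality.

Finally, $\Phi(S)$ is at most the trace of the positive part of $S^*S-\tau^2I$. This gives (2.14). □

A **cycle** is a set of consecutive indices $\{i,\dots,l\}$ such that $s_l$ is the only major step among $s_i,\dots,s_l$, and either $i=0$ or $s_{i-1}$ is major. The operator $B_k$ is constant on a cycle. The next estimate does not depend on the lengths of the cycles.

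**Theorem 2.6.** *Let the hypotheses of Theorem 2.4 hold, let $E_0$ be compact, and set*

$$\Delta_m=\beta\Big(\sum_{j=1}^m\alpha_j(E_0)^2+\kappa\gamma^2\|e_0\|^2\Big)^{1/2}.$$

*If $k_1,\dots,k_m$ belong to distinct cycles, then*

$$\sum_{j=1}^mq_{k_j}^2\le\left(\frac{15\kappa\Delta_m}{\sigma}\right)^2. \tag{2.15}$$

*In particular, if $m\ge1$ of the steps $s_0,\dots,s_{k-1}$ are major, then*

$$\|e_k\|\le\rho^{k-m}\left(\frac{15\kappa\Delta_m}{\sigma\sqrt m}\right)^m\|e_0\|. \tag{2.16}$$

*If there are infinitely many major steps, then $x_k\to x^*$ q-superlinearly.*

*Proof.* We use the variables and notation from the proof of Theorem 2.4. In these variables

$$\sum_{j\le m}\alpha_j(E_0)^2+\epsilon_0^2\le\Delta_m^2,\qquad\alpha_j(K_0)\le\tfrac{10}9\alpha_j(E_0).$$

Take $\tau=\alpha_m(K_0)$. For indices $k$ up to the end of the last of the $m$ cycles, define

$$\theta_k=\|K_ku_k\|,\qquad D_k=\|P_kK_ku_{k+1}\|,\qquad d_k=\phi_k-\phi_{k+1}+\|\xi_k\|^2,$$

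where $\phi_k=\Phi(K_kP_k)$. By Lemmas 2.2 and 2.5,

$$\begin{aligned}
\phi_{k+1}=\Phi(P_{k+1}K_k)&\le\Phi(P_{k+1}K_kP_k)+\|\xi_k\|^2\\
&=\Phi(P_kK_kP_{k+1})+\|\xi_k\|^2\\
&\le\phi_k-\max\{D_k^2-\tau^2,0\}+\|\xi_k\|^2.
\end{aligned}$$

Since $\phi_0\le\Phi(K_0)<\infty$, all the $\phi_k$ are finite. Moreover $d_k\ge0$ and $D_k^2\le\tau^2+d_k$.

Give the cycle $\{i,\dots,l\}$ the weight $w=\tau^2+d_i+\cdots+d_l$. By telescoping, (2.14), and (2.12), the weights of our $m$ cycles satisfy

$$\sum w\le m\tau^2+\Phi(K_0)+\sum_k\|\xi_k\|^2\le3\Delta_m^2. \tag{2.17}$$

We first compare an index $k$ in a cycle with the first index $i$. Since $K_k=K_i$, the two inequalities in (2.13) give

$$\theta_k^2\le\tau^2+\Phi(K_i)-\phi_k\le\tau^2+\theta_i^2+\phi_i-\phi_k\le\theta_i^2+w. \tag{2.18}$$

Next we estimate $\theta_i$ when $i>0$, so that $s_{i-1}$ is major. Let $b=(K_iu_i,u_{i+1})$. By (2.4),

$$\theta_i^2\le b^2+\|\xi_i\|^2.$$

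Also $K_iu_{i+1}=bu_i+g$ with $\|g\|=D_i$. Apply $B_i$ to this equation and take the inner product with $u_{i-1}$. Since $E_iu_{i-1}=\eta_{i-1}$, we find

$$(\eta_{i-1},u_{i+1})=b\,(u_{i-1},B_iu_i)+(u_{i-1}+\eta_{i-1},g).$$

The vector $B_iu_i$ is a multiple of $r_{i-1}$ and has norm at least $0.7$. Hence $|(u_{i-1},B_iu_i)|\ge0.7\hat\sigma$, and

$$0.7\,\hat\sigma|b|\le\epsilon_{i-1}+1.1D_i.$$

The Cauchy–Schwarz inequality and $D_i^2\le w$ now yield

$$\theta_i^2\le\|\xi_i\|^2+5\hat\sigma^{-2}(\epsilon_{i-1}^2+w). \tag{2.19}$$

For $i=0$ we use $\theta_0\le\|K_0\|$ instead.

We have $\|K_0\|^2+\sum\|\xi_k\|^2\le3\Delta_m^2$ and $\sum\epsilon_k^2\le\frac43\Delta_m^2$. Summing (2.18) and (2.19) over the $m$ cycles and using (2.17), we get

$$\sum_{j=1}^m(\theta_{k_j}^2+\epsilon_{k_j}^2)\le\left(3+3+\frac5{\hat\sigma^2}\Big(\frac43+3\Big)+\frac43\right)\Delta_m^2\le\frac{29\Delta_m^2}{\hat\sigma^2}.$$

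It remains to relate $\theta_k$ to $q_k$. By (2.1), (2.11), and (2.3), respectively,

$$\|r_k\|\ge0.95\|e_{k+1}\|,\qquad\|s_k\|\le1.5\|e_k\|,\qquad\|r_k\|\le(\epsilon_k+1.3\theta_k)\|s_k\|.$$

Thus $q_k\le1.6(\epsilon_k+1.3\theta_k)$, so $q_k^2\le7(\epsilon_k^2+\theta_k^2)$. Since $7\cdot29<15^2$, returning to the original variables gives (2.15).

Distinct major steps lie in distinct cycles. Hence (2.16) follows from (2.15), the arithmetic–geometric mean inequality, and (2.9) for the minor steps.

Suppose finally that there are infinitely many major steps. Every index then lies in a finite cycle. If $q_k\ge c>0$ for infinitely many $k$, these indices meet infinitely many cycles, and (2.15) gives $c\le15\kappa\Delta_m/(\sigma\sqrt m)$ for every $m$. But $\Delta_m^2/m\to0$ because $\alpha_j(E_0)\to0$. Therefore $q_k\to0$. □

If $E_0$ is a Hilbert–Schmidt operator, then $\Delta_m$ is bounded and (2.16) is the rate $(C/m)^{m/2}$ announced in § 1.

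## 3. General Jacobians and Structured Updates.

From now on $J$ need not be definite or self-adjoint. We use the structured formulation of [9]. Let $F'(x)=C(x)+A(x)$, where the computed part $C$ has Lipschitz constant $\gamma_C$ on $\mathcal B$. The step and the secant residual are

$$(B_k+C(x_k))s_k=-F(x_k),\qquad r_k=y_k-C(x_{k+1})s_k-B_ks_k, \tag{3.1}$$

and $B_k$ is updated by (1.3) subject to (1.4). In this section $E_k=B_k-A(x^*)$. The choice $C=0$ gives the iteration of § 1.

Define

$$\nu=\log_2\frac1\sigma,\qquad\frac1p=\nu+\min\Big\{2,\frac3\nu\Big\}. \tag{3.2}$$

Then $p<1/2$ and

$$\sigma^{-p}\frac{\pi p}{\sin\pi p}<2. \tag{3.3}$$

To see (3.3), note that $\log(\pi p/\sin\pi p)$ is a power series in $p^2$ with positive coefficients and no constant term. Hence

$$\log_2\frac{\pi p}{\sin\pi p}\le4p^2\log_2\frac\pi2<3p^2.$$

Moreover $p\nu+3p^2\le1$, because $3p\le\min\{2,3/\nu\}$.

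We measure errors in the Schatten quasi-norm $\|S\|_p=(\sum_j\alpha_j(S)^p)^{1/p}$. It dominates the operator norm and, since $0<p\le1$, satisfies [12]

$$\|S+S'\|_p^p\le\|S\|_p^p+\|S'\|_p^p. \tag{3.4}$$

For a linear problem the SR1 update replaces the error by a Schur complement, and it is classical that this lowers the rank by one. The next lemma is a quantitative form of that fact. Determinants have been used to bound the growth of Schur complements since Wilkinson [17]; see [14] for recent results on that problem. The integral (3.5) below is of the type introduced by Coulson [5].

**Lemma 3.1.** *There is $c_\sigma>0$, depending only on $\sigma$, with the following property. Let $E$ be self-adjoint with $\|E\|_p<\infty$, and let $u$ be a unit vector with $|(u,Eu)|\ge\sigma\|Eu\|>0$. Then $E'=E-Eu\otimes Eu/(u,Eu)$ satisfies*

$$\|E'\|_p^p\le\|E\|_p^p-c_\sigma\|Eu\|^p.$$

*Proof.* By homogeneity we may take $\|Eu\|=1$. Put $a=(u,Eu)$, so that $|a|\ge\sigma$. Both $E$ and $E'$ are of trace class, and we use Fredholm determinants [15] on the complexification of $X$.

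If $\lambda_j$ are the nonzero eigenvalues of $E$, then

$$\log|\det(I+\mathrm iE/t)|=\frac12\sum_j\log(1+\lambda_j^2/t^2).$$

Integrating these nonnegative terms one at a time gives

$$\int_0^\infty\log|\det(I+\mathrm iE/t)|\,t^{p-1}dt=I_p\|E\|_p^p, \tag{3.5}$$

where $I_p=\frac12\int_0^\infty\log(1+t^{-2})t^{p-1}dt$ is finite and positive. The same identity holds for $E'$.

Let $w_j$ be the squared components of $u$ along the corresponding orthonormal eigenvectors of $E$. Then $\sum w_j\le1$, $\sum w_j\lambda_j=a$, and $\sum w_j\lambda_j^2=1$. The formula for the determinant of a rank-one perturbation gives

$$g(t)=\frac{\det(I+\mathrm iE'/t)}{\det(I+\mathrm iE/t)}=1-\frac{\mathrm i}a\sum_j\frac{w_j\lambda_j^2}{t+\mathrm i\lambda_j}=\frac ta\sum_j\frac{w_j\lambda_j}{t+\mathrm i\lambda_j}.$$

The first sum shows that $|g(t)|\le1+1/(\sigma t)$, and the second that $|g(t)|\le t/\sigma$. Together they imply

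$$|g(t)|\le\min\{1,t^2\}\Big(1+\frac1{\sigma t}\Big).$$

Therefore, by (3.5),

$$\begin{aligned}
I_p\left(\|E'\|_p^p-\|E\|_p^p\right)&\le2\int_0^1t^{p-1}\log t\,dt+\int_0^\infty\log\Big(1+\frac1{\sigma t}\Big)t^{p-1}dt\\
&=-\frac2{p^2}+\frac{\sigma^{-p}\pi}{p\sin\pi p}.
\end{aligned}$$

The last expression is negative by (3.3). □

**Lemma 3.2.** *Let $E$ be self-adjoint with $\|E\|_p<\infty$. Let $r$ and $s$ satisfy (1.4) and $\|r+Es\|\le\epsilon\|s\|$. Then*

$$\Big\|E+\frac{r\otimes r}{(r,s)}\Big\|_p^p\le\|E\|_p^p+4\epsilon^p-c_\sigma\Big(\frac{\|r\|}{\|s\|}\Big)^p. \tag{3.6}$$

*Proof.* Let $u=s/\|s\|$ and $\eta=(r+Es)/\|s\|$. If $\eta=0$, set $Z=0$. Otherwise let $Z$ be $\|\eta\|$ times a self-adjoint isometry of $\operatorname{span}\{u,\eta\}$ that takes $u$ to $\eta/\|\eta\|$, extended by zero on the orthogonal complement. Then $Zu=\eta$ and $\|Z\|_p^p\le2\epsilon^p$.

The operator $\tilde E=E-Z$ satisfies $\tilde Eu=-r/\|s\|$. So Lemma 3.1 applies to it, and

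$$E+\frac{r\otimes r}{(r,s)}=\tilde E'+Z.$$

Two applications of (3.4) give (3.6). □

**Theorem 3.3.** *Let Assumption 1.1 hold, let $E_0$ be self-adjoint, and let $x_0\in\mathcal B$. With $p$ given by (3.2) and $\Gamma=\gamma+\gamma_C$, suppose that*

$$\delta=\beta\left(\|E_0\|_p^p+\frac{4(\Gamma\|e_0\|)^p}{1-2^{-p}}\right)^{1/p}\le\frac14. \tag{3.7}$$

*Then the structured SR1 iteration is well defined, and*

$$\beta\|E_k\|_p\le\delta,\qquad\|e_{k+1}\|\le2\delta\|e_k\|,\qquad\sum_{s_k\text{ major}}q_k^p<\infty.$$

*Proof.* Note that $\beta\Gamma\|e_0\|\le\delta/4$. Assume inductively that $\beta\|E_j\|_p\le\delta$ and $\|e_j\|\le2^{-j}\|e_0\|$ for $j\le k$. The operator $M=B_k+C(x_k)$ satisfies $\|M-J\|\le\|E_k\|+\gamma_C\|e_k\|$. By (2.2),

$$q_k\le\frac{5\delta/4}{1-5\delta/4}\le2\delta\le\frac12.$$

Next, for $j\le k$,

$$r_j+E_js_j=(y_j-Js_j)+(C(x^*)-C(x_{j+1}))s_j,$$

so (2.1) gives

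$$\|r_j+E_js_j\|\le\Gamma\|e_j\|\|s_j\|. \tag{3.8}$$

Summing (3.6) over the major steps with $j\le k$, we obtain

$$\|E_{k+1}\|_p^p+c_\sigma\sum_{j\le k,\ s_j\text{ major}}\Big(\frac{\|r_j\|}{\|s_j\|}\Big)^p\le\|E_0\|_p^p+4\sum_{j\le k}(\Gamma\|e_j\|)^p\le\Big(\frac\delta\beta\Big)^p. \tag{3.9}$$

This completes the induction.

Finally, $F(x_{k+1})=r_k+(C(x_{k+1})-C(x_k))s_k$. We also have $\|e_{k+1}\|\le2\beta\|F(x_{k+1})\|$ by (2.1), and $\|s_k\|\le1.5\|e_k\|$. Hence

$$q_k\le3\beta\left(\|r_k\|/\|s_k\|+\gamma_C\|s_k\|\right).$$

The last assertion follows from (3.9) and the geometric decay of $\|s_k\|$. □

In $R^N$ we have $\|E_0\|_p\le N^{1/p}\|E_0\|$. Thus, given $\rho\in(0,1/2]$, the q-factor is at most $\rho$ whenever

$$\beta\|E_0\|\le\frac\rho4N^{-1/p} \tag{3.10}$$

and $\|e_0\|$ is below a bound that does not involve $N$. This contains Theorems 2.4 and 3.4 of [9].

## 4. Pointwise Updates for Optimal Control.

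Lemma 3.2 does not use the equation that determines the step. It can therefore be applied separately at each time $t$ in a pointwise method.

Let $Y=L^\infty([0,T];R^n)$, and let $Z\subset Y$ be a Banach space with $\|z\|_\infty\le\|z\|_Z$. We write $|\cdot|$ for the Euclidean norm and consider

$$F(z)(t)=(Lz)(t)+G(z(t),t),$$

where $L:Z\to Y$ is bounded and linear. The optimality system in [9, § 4] has this form after a shift that makes its boundary conditions homogeneous. There $z$ consists of the adjoint, the state, and the control, and $L$ contains the time derivatives.

**Assumption 4.1.** *$F(z^*)=0$. On the set $|\zeta-z^*(t)|<R$, the function $G(\zeta,t)$ is differentiable in $\zeta$ with $G_\zeta=C+A$, and $G$ and $C$ are measurable in $t$. The functions $G_\zeta$ and $C$ are bounded there and are Lipschitz continuous in $\zeta$, with constants $\gamma$ and $\gamma_C$ independent of $t$. The operator $L+G_\zeta(z^*(\cdot),\cdot):Z\to Y$ has a bounded inverse, of norm $\beta$.*

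Now $B_k$ is multiplication by a bounded measurable matrix function. The step $s_k=z_{k+1}-z_k$ solves

$$\big(L+C(z_k(\cdot),\cdot)+B_k\big)s_k=-F(z_k).$$

The operator $L$ cancels from the secant residual, which is

$$r_k(t)=G(z_{k+1}(t),t)-G(z_k(t),t)-\big(C(z_{k+1}(t),t)+B_k(t)\big)s_k(t).$$

We update $B_k(t)$ by (1.3) at those $t$ for which $r_k(t)$ and $s_k(t)$ satisfy (1.4). This preserves measurability. Let $e_k=z_k-z^*$ and $E_k(t)=B_k(t)-A(z^*(t),t)$.

**Theorem 4.1.** *Let Assumption 4.1 hold, let $E_0(t)$ be symmetric for almost every $t$, and let $\|e_0\|_Z<R$. With $p$ given by (3.2) and $\Gamma=\gamma+\gamma_C$, suppose that*

$$\delta=\beta\left(n\|E_0\|_\infty^p+\frac{4(\Gamma\|e_0\|_Z)^p}{1-2^{-p}}\right)^{1/p}\le\frac14.$$

*Then the pointwise SR1 iteration is well defined, $\beta\|E_k\|_\infty\le\delta$, and $\|e_{k+1}\|_Z\le2\delta\|e_k\|_Z$.*

*Proof.* We repeat the induction in the proof of Theorem 3.3. The map $F:Z\to Y$ has a derivative with Lipschitz constant $\gamma$ on the ball of radius $R$ about $z^*$. So, as before, (2.2) and the induction hypothesis give $\|e_{k+1}\|_Z\le2\delta\|e_k\|_Z$.

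Applying the argument for (3.8) to $G(\cdot,t)$ gives, for $j\le k$ and almost every $t$,

$$|r_j(t)+E_j(t)s_j(t)|\le\Gamma\|e_j\|_Z\,|s_j(t)|.$$

We fix $t$ and sum (3.6) over the steps at which $B_j(t)$ is updated. The result is

$$\|E_{k+1}(t)\|_p^p\le n\|E_0\|_\infty^p+4\sum_{j\le k}(\Gamma\|e_j\|_Z)^p\le(\delta/\beta)^p.$$

Taking the essential supremum completes the induction. □

## 5. Examples.

In this section $C=0$, and the update is made whenever (1.4) holds.

We will use the following calculation twice. Let a symmetric matrix $W$ have orthonormal eigenvectors $v,v'$ with eigenvalues $\lambda\neq0$ and $-\lambda$. Let $u=v\cos\psi+v'\sin\psi$ with $\cos2\psi=\pm\sigma$. Then $\|Wu\|=|\lambda|$ and $(u,Wu)=\pm\sigma\lambda$. The matrix

$$W'=W-\frac{Wu\otimes Wu}{(u,Wu)} \tag{5.1}$$

agrees with $W$ on $\{v,v'\}^\perp$. On $\operatorname{span}\{v,v'\}$ it annihilates $u$ and has trace $\mp\lambda/\sigma$. We call (5.1) a **merge**. It replaces the eigenvalues $\pm\lambda$ by zero and an eigenvalue of modulus $|\lambda|/\sigma$, whose sign we may choose.

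### 5.1. Definite Jacobians.

Let $F(x)=x$ on $R^2$, so that $\beta=\kappa=1$ and $\gamma=0$.

First take $E_0=\operatorname{diag}(\sigma,-\sigma)$. Let $x_0$ be any nonzero multiple of $B_0u$, where $u=(\cos\psi,\sin\psi)^T$ and $\cos2\psi=\sigma$. The first step is major, and the update is a merge that gives $E_1$ the eigenvalue $-1$. Thus $B_1$ is singular. The bound in (2.8) therefore has the right order in $\sigma$, and the constant $10$ cannot be replaced by $1$.

Next let $0<\omega<1$ and $B_0^{-1}=\operatorname{diag}(1-\omega,1+\omega)$. Let $x_0$ be a nonzero multiple of $(\sqrt{1+\omega},\sqrt{1-\omega})^T$. By induction, $x_{k+1}=\operatorname{diag}(\omega,-\omega)x_k$ and $(r_k,s_k)=0$ for all $k$. Every step is minor and $q_k=\omega$. Since $\omega$ can be arbitrarily small, the superlinear convergence in Theorem 2.6 can fail without the hypothesis on major steps.

### 5.2. Indefinite Jacobians.

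We now show that Theorem 2.4 is false without definiteness. By (3.2), the exponent in (3.10) exceeds the one below by at most $\min\{2,3/\nu\}$.

**Theorem 5.1.** *Let $\sigma\in(0,1)$, $\nu=\log_2(1/\sigma)$, and $N=2^{m+2}$ with $m\ge1$. There are a gradient map $F$ on $R^N$, satisfying Assumption 1.1 with $x^*=0$ and $\gamma=\beta=\kappa=1$, and a symmetric $B_0$ with*

$$\|E_0\|=2(N/4)^{-\nu},$$

*such that, for some initial points arbitrarily close to $x^*$, the SR1 iteration has $q_k=2$ for some $k$.*

*Proof.* Let $n=N/2$ and let $W_0=2\sigma^m\operatorname{diag}(1,-1,\dots,1,-1)$ have order $n$. We perform $m$ rounds of merges. At the start of each round the nonzero eigenvalues have equal moduli and alternating signs, and their eigenvectors are supported on consecutive blocks of coordinates. We merge neighboring pairs from left to right and choose the new signs to alternate.

This takes $h=n-2$ merges. Let $u_0,\dots,u_{h-1}$ be the unit vectors used and $W_1,\dots,W_h$ the resulting matrices. The matrix $W_h$ has two nonzero eigenvalues, both of modulus $2$. Let $u_h$ be a unit eigenvector for the one that belongs to the left half of the coordinates.

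Merges in the same round act on disjoint blocks. Each round starts in the left half and ends in the right half. Hence

$$(W_ju_j,u_{j+1})=0,\qquad0\le j<h. \tag{5.2}$$

Write vectors in $R^N=R^n\times R^n$ as $(a;b)$, and let

$$J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad B(W)=\begin{pmatrix}W&I\\I&0\end{pmatrix},\qquad B_0=B(W_0).$$

Every $B(W)$ is invertible, and $\|E_0\|=2\sigma^m=2(N/4)^{-\nu}$. For small $t_0>0$ let $t_{j+1}=t_j^3$. Define

$$x_{2h}=t_h(u_h;0),\qquad x_{2h+1}=t_h(0;W_hu_h),$$

and, for $j=h-1,\dots,0$,

$$x_{2j}=x_{2j+2}+t_j(u_j;W_ju_j),\qquad x_{2j+1}=x_{2j+2}+t_j(0;W_ju_j).$$

We prescribe $F(x_k)=Jx_k+g_k$, where $g_{2j}=g_{2j+1}=-Jx_{2j+2}$ for $j<h$ and $g_{2h}=g_{2h+1}=0$. Thus, for $j<h$,

$$F(x_{2j})=t_j(W_ju_j;u_j),\qquad F(x_{2j+1})=t_j(W_ju_j;0),\qquad F(x_{2h})=t_h(0;u_h).$$

These points are the SR1 iterates. Indeed, suppose that $B_{2j}=B(W_j)$ with $j<h$. The step from $x_{2j}$ is $-t_j(u_j;0)$, which leads to $x_{2j+1}$. It satisfies (1.4), and the update gives $B(W_{j+1})$. The next step is $-t_j(0;W_ju_j)$, which leads to $x_{2j+2}$. By (5.2) it is orthogonal to $F(x_{2j+2})$, so it is minor. Finally, the step from $x_{2h}$ is $t_h(-u_h;W_hu_h)$. It leads to $x_{2h+1}$, and $q_{2h}=\|W_hu_h\|=2$.

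It remains to construct $F$. As $t_0\to0$, the vectors $x_{2j}/t_j$ and $x_{2j+1}/t_j$ tend to distinct nonzero limits. So there is $c>0$ such that, for small $t_0$, the closed balls with centers $x_k$ and radii $c\,t_{\lfloor k/2\rfloor}$ are disjoint and do not contain $0$. Let $\chi$ be a smooth radial function that equals one near $0$ and is supported in the unit ball. Set

$$f_{t_0}(x)=\sum_{k=0}^{2h+1}\chi\Big(\frac{x-x_k}{c\,t_{\lfloor k/2\rfloor}}\Big)(g_k,x-x_k).$$

Then $\nabla f_{t_0}(x_k)=g_k$. The function $f_{t_0}$ vanishes near $0$ and outside a ball of radius $O(t_0)$. Since $\|g_k\|=O(t_{\lfloor k/2\rfloor}^3)$, its $C^3$ norm is $O(t_0)$.

Choose a sequence of values of $t_0$ that tends to zero so fast that all the balls are disjoint and the $C^3$ norms have sum at most one. Let $f$ be the sum of the corresponding functions. Then $F(x)=Jx+\nabla f(x)$ has the required properties. □

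The construction also works in $\ell^2\times\ell^2$, with $W_0$ extended by zero. There we may let $m$ tend to infinity along the final sequence. This gives a single $F$ for which the error doubles at some step, from initial data with $e_0\to0$ and $E_0$ of finite rank. These initial errors satisfy

$$\|E_0\|_{p'}=2^{1+(m+1)/p'-m\nu},$$

which tends to zero whenever $0<1/p'<\nu$. Hence the exponent $1/p$ in Theorem 3.3 cannot be replaced by any positive number smaller than $\log_2(1/\sigma)$.
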